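\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\bits}{\operatorname{bits}}
\allowdisplaybreaks

\title{A Cube-Root Law for the Sample Complexity of Primal-Dual Actor-Critic with Nonlinear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many trajectories primal-dual actor-critic needs to bring the gradient of the envelope function to norm $\eps$, under a Polyak-\L{}ojasiewicz condition on the dual variables. Variance-reduced methods for such minimax problems use $\tO(\eps^{-3})$ samples. We show that $\tO(\min\{(dC)^{1/3}\eps^{-2},\eps^{-3}\})$ trajectories suffice for smooth parametrizations, where $d$ is the number of parameters and $C$ is a coverage coefficient that is always finite. No mixing assumption is used. A lower bound, valid for every algorithm with a generative model, matches this up to logarithmic factors simultaneously in $d$, $C$ and $\eps$, for $d$ roughly between $\log^2C$ and $\min\{C^2,1/\eps\}$. The optimal method solves one offline minimax problem globally. A polynomial-time variant uses $\tO(dC\eps^{-2})$ trajectories and does not need smooth sample gradients.
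\end{abstract}

\section{Introduction}

Linear programming duality lets the actor and the critic of a reinforcement learning (RL) agent be trained on a single saddle point objective \citep{dai}. With nonlinear function approximation this objective is neither convex nor concave. Progress is then measured by the gradient of the envelope $\Phi$, the maximum of the objective over the actor.

Dong, Shen, Xu and Wang \citep{dong} study this problem under a one-sided Polyak-\L{}ojasiewicz (PL) condition and geometric mixing. Their main result, Theorem 5.1, states that adaptive stochastic gradient descent ascent (SGDA) drives the average of $\|\nabla\Phi\|^2$ to $\mathcal{O}(\ln N/N)$ in $N$ iterations. Two difficulties have to be resolved before that result can be improved. The stated rate fails for the stated step sizes, and for a bounded critic the PL condition can hold only if the objective does not depend on the actor (Proposition \ref{prop:source}). We therefore allow known regularizers, such as weight decay, and keep the original objective as a special case. The best proved rates we know of for stochastic nonconvex-PL problems are $N^{-1/2}$ in general \citep{yang22} and $N^{-2/3}$ with smooth samples \citep{lihuang}.

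In this paper we determine when a $1/N$ rate is possible and what it costs. The answer depends on the dimension $d$ and on a coefficient $C$ that measures how well one sampling scheme covers the relevant actors. With $N$ trajectories, a single-loop replay method attains $\|\nabla\Phi\|^2=\tO(dC/N)$ with high probability. A coarse warm start improves this to $\tO(dC^{1/3}/N)$, and for smooth parametrizations to
\[
\|\nabla\Phi\|^2=\tO\left(\min\left\{\frac{(dC)^{1/3}}{N},\ \frac1{N^{2/3}}\right\}\right).
\]

The main technical contribution is that this cube root is optimal. We build Markov decision processes (MDPs) in which all stationary points lie at the end of a hidden path. Each piece of the path is split into random shares, stored at different state-action pairs. A learner must either follow the path at high precision or examine a constant fraction of the actions at low precision. The two costs balance at the cube root.

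\section{Related Works}

\begin{table}[th]
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
 & Samples for gradient norm $\eps$ & Dual problem & Sampling law & Smooth samples\\ \midrule
\citep{yang22} & $\mathcal{O}(\eps^{-4})$ & PL & Fixed & Not needed\\
\citep{lihuang} & $\tO(\eps^{-3})$ & PL & Fixed & In mean square\\
\citep{zhang} & $\tO(d\eps^{-2})$ & Strongly concave & Fixed & Needed\\
\citep{lowy}$^\dagger$ & $\tO(d^{1/3}\eps^{-2})$ & None & Fixed & Needed\\ \midrule
Theorem \ref{thm:main}(a) & $\tO(dC\eps^{-2})$ & PL & Set by actor & Not needed\\
Theorem \ref{thm:main}(b)$^\dagger$ & $\tO(dC^{1/3}\eps^{-2})$ & PL & Set by actor & Not needed\\
Theorem \ref{thm:main}(c)$^\dagger$ & $\tO(\min\{(dC)^{1/3}\eps^{-2},\eps^{-3}\})$ & PL & Set by actor & Needed\\ \bottomrule
\end{tabular}
\caption{Upper bounds. A dagger marks a global offline optimization. Theorem \ref{thm:lower} matches the last row.}
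\end{table}

\paragraph{Optimization Methods for Nonconvex-PL Problems}
The envelope approach to these problems is developed in \citep{nouiehed}, and our potential function is of the type used in \citep{yang20}. Stochastic and variance-reduced methods are analyzed in \citep{yang22,khan,lihuang}. The lower bounds of order $\eps^{-4}$ and $\eps^{-3}$ in \citep{arjevani,zwy} count gradient queries in a dimension that grows with $1/\eps$. We count trajectories, which can be stored and reused, in a given dimension.

\paragraph{Sample Reuse}
Uniform convergence gives $\tO(d\eps^{-2})$ samples when every sample function is smooth and strongly concave and the domains are compact \citep{zhang}. In RL, Montenegro et al.\ \citep{montenegro} obtain the exponent $\eps^{-2}$ for policy gradient without a critic. They reuse trajectories through a covering argument, assuming importance weights of bounded variance. Theorem \ref{thm:main}(a) is a primal-dual counterpart of these two results. Our coefficient $C$ is a trajectory-level version of coverability \citep{xie}.

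\paragraph{Warm Starts}
The closest precedent for our upper bound is due to Lowy, Ullman and Wright \citep{lowy}. In private nonconvex minimization they run a coarse global search and then SPIDER \citep{sarah,spider}. Without the privacy terms, their population bound amounts to $\tO(d^{1/3}\eps^{-2})$ samples. We take the two-stage design from them. We extend it to minimax problems on unbounded domains in which the sampling law depends on the dual variable.

\paragraph{Hidden Paths}
Hiding a descending path is a classical lower bound technique for local search and stationarity \citep{aldous,vavasis,bubeck}. In our setting a single noisy sample reveals an entire function of the critic parameter, so the path needs further protection. We provide it by additive secret sharing, a standard device from cryptography. We are not aware of an earlier lower bound with the cube root of the coverage or of its product with the dimension.

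\section{Preliminaries}

Consider an MDP with state space $\mathcal S$, action space $\mathcal A$, reward $R$, discount $\gamma$, initial law $\mu_0$ and unknown transitions. The critic is $V_\omega$. The actor $z=(u,\theta)$ consists of a start distribution $\alpha_u$ and a policy $\pi_\theta$. We write $w=(\omega,z)\in\R^d$ and use $\|\cdot\|$ for the Euclidean norm.

As in \citep{dai,dong}, the learner chooses a start distribution and a policy and observes a Markov trajectory $(s_0,a_0,\dots,s_{k+1})$ with its rewards. A \emph{sample} $\tau$ is one such trajectory together with an independent state $\bar s\sim\mu_0$. Let $\E_z$ denote expectation under $(\alpha_u,\pi_\theta)$, and put
\[
Y_\omega(\tau)=(1-\gamma^{k+1})V_\omega(\bar s)+\sum_{t=0}^k\gamma^tR(s_t,a_t)+\gamma^{k+1}V_\omega(s_{k+1})-V_\omega(s_0).
\]
The problem is
\begin{equation}\label{eq:obj}
\min_\omega\max_z\ L(\omega,z)=J(\omega,z)+h_1(\omega)-h_2(z),\qquad J(\omega,z)=\E_z[Y_\omega(\tau)],
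\end{equation}
where $h_1,h_2$ are known differentiable functions, not necessarily convex. The objective of \citep{dong} is the case $h_1=h_2=0$.

The density of $\tau$ depends on $z$ only through the known factor $q_z(\tau)=\alpha_u(s_0)\prod_{t=0}^k\pi_\theta(a_t\mid s_t)$. Importance weights are therefore ratios of such factors. Under Assumption \ref{a:bdd} below, dominated convergence gives
\[
\nabla J(w)=\E_z[g(w,\tau)],\qquad g(w,\tau)=\big(\nabla_\omega Y_\omega(\tau),\ Y_\omega(\tau)\nabla_z\log q_z(\tau)\big).
\]

\section{Replay SGDA for Actor-Critic Methods}

Algorithm \ref{alg} uses one step length for both players. It moves the actor while the dual gradient is noticeable, and moves the critic otherwise. The constants $\ell,\kappa,B,D,\Delta$, the initial point $(\omega_0,z_0)$, the ball $Z$ and the reference factor $q_{\rm ref}$ are defined in Section \ref{sec:conv}.

\begin{algorithm}[htb]
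\caption{Replay SGDA}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} accuracy $\eps$, starting point $(\omega,z)$, tolerance $\nu=\eps/(100\kappa)$, step length $\eta=\nu/\ell$
\LOOP
\STATE $(\hat g_\omega,\hat g_z)=\big(\text{estimate of }\nabla J(\omega,z)\big)+(\nabla h_1(\omega),-\nabla h_2(z))$
\IF{$\|\hat g_z\|>4\nu$}
\STATE $z\leftarrow z+[\eta\hat g_z/\|\hat g_z\|]$ \COMMENT{actor step}
\ELSIF{$\|\hat g_\omega\|>\eps/2$}
\STATE $\omega\leftarrow\omega-[\eta\hat g_\omega/\|\hat g_\omega\|]$ \COMMENT{critic step}
\STATE With estimator (E1) only, reset $z\leftarrow z_0$
\ELSE
\RETURN $(\omega,z)$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The bracket $[\cdot]$ rounds each coordinate to the nearest multiple of $\eta/(4\sqrt d)$. The iterates thus stay on a lattice. As in description-length arguments for adaptive data analysis \citep{dwork}, a union bound then justifies replay even if $g$ is discontinuous in $w$.

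A \emph{buffer} of samples $\tau_1,\dots,\tau_n$, drawn with factor $q$, gives the estimate $\frac1n\sum_i\frac{q_z(\tau_i)}{q(\tau_i)}g(w,\tau_i)$. An \emph{epoch} is a block of $Q=\lceil1/(B\eta)\rceil$ iterations. Line 3 uses one of three estimators.
\begin{itemize}
\item[(E1)] Draw one buffer from $q_{\rm ref}$ and use it throughout.
\item[(E2)] At the start of each epoch, draw a buffer from the current actor and use it for that epoch.
\item[(E3)] Start each epoch as in (E2). After a move from $w$ to $w'$ within the epoch, draw $\lceil n/Q\rceil$ new samples from $z'$. Add their average of $g(w',\tau)-\frac{q_z(\tau)}{q_{z'}(\tau)}g(w,\tau)$ to the previous estimate. This is the recursive estimator of \citep{sarah,spider}, with importance weights as in \citep{xu}.
\end{itemize}

The \emph{warm start with accuracy $\rho\le D$} works as follows. If $\rho=D$, set $\hat J=0$. Otherwise draw $n_0$ samples from $q_{\rm ref}$ and let $\hat J(\omega,z)$ be their average of $(q_z/q_{\rm ref})Y_\omega$. With $\hat L=\hat J+h_1-h_2$, return
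\begin{equation}\label{eq:warm}
\hat\omega\in\operatorname*{argmin}_{\|\omega-\omega_0\|\le2\Delta/\nu}\Big\{\max_{z\in Z}\hat L(\omega,z)+\frac\nu2\|\omega-\omega_0\|\Big\},\qquad
\hat z\in\operatorname*{argmax}_{z\in Z}\hat L(\hat\omega,z).
\end{equation}
The norm penalty, borrowed from Ekeland's variational principle, lets us work on an unbounded domain. Solving (\ref{eq:warm}) needs no further samples, but it may take time exponential in $d$.

\section{Convergence Analysis}\label{sec:conv}

\begin{defn}[Envelope and gap]
Let $\Phi(\omega)=\max_zL(\omega,z)$ and $\gap(\omega,z)=\Phi(\omega)-L(\omega,z)$. We are given a point $(\omega_0,z_0)$ and a number $\Delta$ that bounds both $\Phi(\omega_0)-\inf\Phi$ and $\gap(\omega_0,z_0)$.
\end{defn}

\begin{asmp}[Dual PL condition]\label{a:pl}
The maximum defining $\Phi$ is attained, and $\|\nabla_zL\|^2\ge2\mu\gap$ everywhere, for some $\mu>0$.
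\end{asmp}

\begin{asmp}[Smooth objective]\label{a:smooth}
$\nabla L$ is $\ell$-Lipschitz, where $\ell\ge\mu$. We write $\kappa=\ell/\mu$.
\end{asmp}

\begin{asmp}[Bounded values and scores]\label{a:bdd}
$Y_\omega$ and $\log q_z$ are differentiable in their parameters, with $|Y_\omega|\le D$, $\|\nabla_\omega Y_\omega\|\le G$ and $\|\nabla_z\log q_z\|\le B$. We write $\sigma=G+BD$, so that $\|g\|\le\sigma$.
\end{asmp}

These correspond to the assumptions of \citep{dong} with geometric mixing removed. The bound on $Y_\omega$ follows from bounded rewards and a bounded critic, and the latter is used in the proof of Lemma A.1 of \citep{dong}. The next assumption is needed only for part (c) of our theorem.

\begin{asmp}[Smooth samples]\label{a:sample}
Each $g(\cdot,\tau)$ is $H$-Lipschitz, where $H\ge\ell$. We write $\bar\sigma=\sigma+H/B$.
\end{asmp}

\begin{defn}[Coverage]
Let $Z$ be the closed ball of radius $R_0=6\sqrt{(\Delta+4D)/\mu}$ around $z_0$. Fix a known start distribution and policy, with factor $q_{\rm ref}$, and a number $C$ such that $q_z\le Cq_{\rm ref}$ for all $z\in Z$.
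\end{defn}

This definition adds no assumption, because $q_{\rm ref}=q_{z_0}$ always gives $C\le e^{BR_0}$. In a finite MDP, uniform sampling gives $C\le|\mathcal S||\mathcal A|^{k+1}$.

The following proposition explains why we allow regularizers, and why the rate stated in \citep{dong} cannot serve as a baseline.

\begin{prop}\label{prop:source}
(i) If $h_2=0$ and Assumptions \ref{a:pl}--\ref{a:bdd} hold, then $L$ does not depend on $z$.
(ii) There is an instance satisfying all the assumptions of \citep[Theorem 5.1]{dong} on which that algorithm, with the stated step sizes, has $\liminf_{N}\frac1N\sum_{t=2}^N\E\|\nabla\Phi(\omega_t)\|^2>0$.
\end{prop}

With a regularizer the PL condition has nontrivial instances. For example, it holds when $J$ is smooth and $h_2$ is a sufficiently strong weight decay. From here on, $\tO$ hides only absolute constants and logarithms of the problem parameters, $1/\eps$ and $1/\delta$.

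\begin{thm}\label{thm:main}
Let Assumptions \ref{a:pl}--\ref{a:bdd} hold, and let $0<\eps\le\min\{\sigma,\ell/B\}$ and $\delta\in(0,1)$. In each case below there are batch sizes such that, with probability at least $1-\delta$, Algorithm \ref{alg} returns $\omega$ with $\|\nabla\Phi(\omega)\|\le\eps$ after at most $N$ samples in total.
\begin{itemize}
\item[(a)] With (E1) and starting point $(\omega_0,z_0)$, it takes at most $(1+\frac{3\Delta}{\eta\eps})(1+\frac{R_0}\eta)$ iterations, and
\[N=\tO\left(\frac{\kappa^2\sigma^2}{\eps^2}\,dC\right).\]
\item[(b)] With (E2) and a warm start of accuracy $\rho=\min\{D,\nu C^{1/3}/B\}$,
\[N=\tO\left(\frac{\kappa^2\sigma^2}{\eps^2}\,d\,\min\Big\{C^{1/3},\,1+\frac{\kappa BD}\eps\Big\}\right).\]
\item[(c)] With Assumption \ref{a:sample}, (E3) and a warm start of accuracy $\rho=\min\{D,\nu(dC)^{1/3}/B\}$,
\[N=\tO\left(\frac{\kappa^2\bar\sigma^2}{\eps^2}\,\min\Big\{(dC)^{1/3},\,1+\frac{\kappa BD}\eps\Big\}\right).\]
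\end{itemize}
In (b) and (c) the output also satisfies $\Phi(\omega)\le\Phi(\omega')+\frac\nu2\|\omega'-\omega_0\|+4\rho$ for every $\omega'$.
\end{thm}

The last statement says that the output is also close to globally optimal, a question raised in \citep{dong}. In the unregularized setting of that paper, Proposition \ref{prop:source}(i) lets us freeze the actor, and the theorem applies with $C=1$.

\textit{Proof sketch.}
When the gradient estimates are $\nu$-accurate, each actor or critic step lowers $\Phi+\gap$ by $\eta\nu$. After a warm start of accuracy $\rho$, the iterates therefore travel a distance $\mathcal O(\rho/\nu)$. Estimator (E3) spends about $\nu^{-2}$ samples per unit of distance, and the warm start costs about $dC/\rho^2$. The sum $dC/\rho^2+\rho/\nu^3$ is minimized at $\rho\asymp\nu(dC)^{1/3}$. Appendix \ref{app:upper} gives the full proof.

\paragraph{Optimality of the Cube Root}
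The lower bound allows unlimited computation and a generative model, that is, the learner may sample a transition from any state-action pair.

\begin{thm}\label{thm:lower}
There are absolute constants $c>0$ and $m_0$ with the following property. Let $m\ge m_0$ and $d\ge30m^2$ be integers, let $C=2^m$, and let $0<\eps\le c/(m^2d)$. There is a family of finite MDPs that differ only in their transitions, with common known $V_\omega,\alpha_u,\pi_\theta,h_1,h_2$ and $k=0$, such that:
\begin{itemize}
\item[(i)] The dimension is at most $d$ and the coverage coefficient is $C$. Assumptions \ref{a:pl}--\ref{a:sample} hold with $\mu=1$ and $\ell,D,G,B,H,\Delta\in[1,m^{\mathcal O(1)}]$.
\item[(ii)] If a randomized algorithm draws at most $N$ samples and, on every member, returns $\omega$ with $\|\nabla\Phi(\omega)\|\le\eps$ with probability at least $1/2$, then
\[N\ge\frac{c}{m^7\eps^2}\min\Big\{(dC)^{1/3},\ C,\ \frac1\eps\Big\}.\]
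\end{itemize}
\end{thm}

For $d\le C^2$ the middle term of the minimum is redundant. Since $m=\log_2C$, the two theorems show that the minimax sample complexity of the class in (i) is
\[
\tilde\Theta\left(\min\{(dC)^{1/3}\eps^{-2},\ \eps^{-3}\}\right)
\qquad\text{for }30m^2\le d\le\min\{C^2,\,c/(m^2\eps)\}.
\]
The choice $d=30m^2$ shows that the dependence on $C$ in Theorem \ref{thm:main}(b) is also optimal. Taking in addition $\eps=2^{-m/3}$ rules out any rate $\tO(1/N)$ for (\ref{eq:obj}) whose prefactor is polynomial in $d$ and the regularity constants alone. The proof is in Appendix \ref{app:lower}.

\section{Conclusion and Future Works}

Replay gives primal-dual actor-critic a $1/N$ rate without any mixing assumption. In the range above, the best possible prefactor is the cube root of dimension times coverage.

Several questions remain. We do not know whether a polynomial-time method can attain the cube root, or whether $d^{1/3}$ is attainable without smooth samples. Our bounds are not shown to match for $d>C^2$ or $d\gtrsim1/\eps$, and we have not optimized the dependence on $\kappa$. We also leave open the multi-agent setting of \citep{dong}.

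\begin{thebibliography}{99}\small
\bibitem{aldous} D. Aldous. Minimization algorithms and random walk on the $d$-cube. \emph{Annals of Probability}, 1983.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.
\bibitem{bubeck} S. Bubeck and D. Mikulincer. How to trap a gradient flow. \emph{COLT}, 2020.
\bibitem{dai} B. Dai, A. Shaw, N. He, L. Li, and L. Song. Boosting the actor with dual critic. \emph{ICLR}, 2018.
\bibitem{dong} J. Dong, L. Shen, Y. Xu, and B. Wang. Provably efficient convergence of primal-dual actor-critic with nonlinear function approximation. arXiv:2202.13863, 2022.
\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. \emph{NeurIPS}, 2015.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
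\bibitem{karimi} H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-\L{}ojasiewicz condition. \emph{ECML PKDD}, 2016.
\bibitem{khan} M. Khan and Y. Xu. A variance reduced framework for nonconvex-nonconcave stochastic minimax problems with extended Kurdyka-\L{}ojasiewicz property. arXiv:2602.20357, 2026.
\bibitem{lihuang} Y. Li and N. Huang. Adaptive variance-reduced stochastic gradient descent ascent algorithm for nonconvex-PL minimax optimization. arXiv:2612.34249, 2026.
\bibitem{lowy} A. Lowy, J. Ullman, and S. Wright. How to make the gradients small privately: Improved rates for differentially private non-convex optimization. arXiv:2402.11173, 2024.
\bibitem{montenegro} A. Montenegro, F. Mansutti, M. Mussi, M. Papini, and A. M. Metelli. Reusing trajectories in policy gradients enables fast convergence. \emph{ICML}, 2026. arXiv:2506.06178.
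\bibitem{sarah} L. Nguyen, J. Liu, K. Scheinberg, and M. Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.
\bibitem{nouiehed} M. Nouiehed, M. Sanjabi, T. Huang, J. Lee, and M. Razaviyayn. Solving a class of non-convex min-max games using iterative first order methods. \emph{NeurIPS}, 2019.
\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 1994.
\bibitem{vavasis} S. Vavasis. Black-box complexity of local minimization. \emph{SIAM Journal on Optimization}, 1993.
\bibitem{xie} T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade. The role of coverage in online reinforcement learning. \emph{ICLR}, 2023.
\bibitem{xu} P. Xu, F. Gao, and Q. Gu. Sample efficient policy gradient methods with recursive variance reduction. \emph{ICLR}, 2020.
\bibitem{yang20} J. Yang, N. Kiyavash, and N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. \emph{NeurIPS}, 2020.
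\bibitem{yang22} J. Yang, A. Orvieto, A. Lucchi, and N. He. Faster single-loop algorithms for minimax optimization without strong concavity. \emph{AISTATS}, 2022.
\bibitem{zhang} S. Zhang, Y. Hu, L. Zhang, and N. He. Generalization bounds of nonconvex-(strongly)-concave stochastic minimax optimization. arXiv:2205.14278, 2022.
\bibitem{zwy} S. Zhang, Q. Wu, and J. Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.
\end{thebibliography}

\appendix

\section{Notations and auxiliary Lemmas}

\subsection{Notations}
Let $\Psi=\Phi+\gap$. An estimate is \emph{accurate} if $\|\hat g-\nabla L\|\le\nu$. We use two published facts.

First, under Assumptions \ref{a:pl} and \ref{a:smooth}, every $z$ is within distance $\sqrt{2\gap(\omega,z)/\mu}$ of a maximizer of $L(\omega,\cdot)$ \citep[Theorem 2 and Appendix A]{karimi}.

Second, let $X_i$ be martingale differences in a Euclidean space, with $\|X_i\|\le a$ and $\sum_i\E[\|X_i\|^2\mid\text{past}]\le b^2$ almost surely. The Bernstein form of \citep[Theorem 3.4]{pinelis} is
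\begin{equation}\label{eq:pin}
\PP\Big(\max_j\Big\|\sum_{i\le j}X_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2b^2+2ax/3}\Big).
\end{equation}

\subsection{Proof of Lemma \ref{lem:is}}
\begin{lem}\label{lem:is}
Fix $z$ with $q_z\le Wq$ and a function $f$ with $\|f(\tau)\|\le s$. For $0<x\le s$, the average of $(q_z/q)f$ over $n$ samples drawn with factor $q$ is within $x$ of $\E_zf$, except with probability $2\exp(-nx^2/(4Ws^2))$.
\end{lem}
\begin{proof}
Each term has mean $\E_zf$, second moment at most $Ws^2$, and distance at most $2Ws$ from its mean. Apply (\ref{eq:pin}).
\end{proof}

\subsection{Proof of Lemma \ref{lem:env}}
Parts (i) and (ii) are standard \citep{nouiehed}. We include them to fix the constants.
\begin{lem}\label{lem:env}
(i) $\Phi$ is differentiable, and $\Phi(\omega+x)\le\Phi(\omega)+\langle\nabla\Phi(\omega),x\rangle+\kappa\ell\|x\|^2$.
(ii) $\|\nabla\Phi(\omega)-\nabla_\omega L(\omega,z)\|\le\kappa\|\nabla_zL(\omega,z)\|$.
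(iii) For every $\omega$, $\gap(\omega,z_0)\le\Delta+4D$, and $Z$ contains a maximizer of $L(\omega,\cdot)$.
\end{lem}
\begin{proof}
Let $z^*$ be any maximizer at $\omega$. Then $\|\nabla_zL(\omega+x,z^*)\|\le\ell\|x\|$, so the PL condition gives $0\le\gap(\omega+x,z^*)\le\kappa\ell\|x\|^2/2$. Together with smoothness of $L(\cdot,z^*)$, this yields
\[|\Phi(\omega+x)-\Phi(\omega)-\langle\nabla_\omega L(\omega,z^*),x\rangle|\le\kappa\ell\|x\|^2.\]
This proves (i), with $\nabla\Phi(\omega)=\nabla_\omega L(\omega,z^*)$. Some maximizer lies within $\sqrt{2\gap/\mu}\le\|\nabla_zL\|/\mu$ of $z$, which gives (ii). For (iii), $h_1$ cancels in the gap and $|J|\le D$, so changing $\omega$ changes $\gap(\omega,z_0)$ by at most $4D$. Finally, $\sqrt{2(\Delta+4D)/\mu}\le R_0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:source}}
(i) If $h_2=0$, then $\gap\le2D$ everywhere. For $z'=z-\nabla_zL(\omega,z)/\ell$, smoothness and the PL condition give
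\[\gap(\omega,z')\ge\gap(\omega,z)+\|\nabla_zL(\omega,z)\|^2/(2\ell)\ge(1+1/\kappa)\gap(\omega,z).\]
Iterating contradicts boundedness unless $\gap(\omega,z)=0$.

(ii) Take two states, one action, uniform transitions and zero rewards. Let $\alpha_u$ be uniform for all $u$, let $\mu_0$ be concentrated on the first state, and let $V_\omega=(\tanh\omega,0)$. Then $L=\Phi=\frac12(1-\gamma^{k+1})\tanh\omega$. The PL condition holds trivially, the chain mixes in one step, and all the required derivatives are bounded. The step size in \citep[Theorem 5.1]{dong} satisfies $\eta_\omega=\mathcal O(1/N)$. The preconditioner there has norm at most $1+\sqrt2$, and the stochastic gradients are bounded. Hence all $N$ iterates stay in a compact interval that does not depend on $N$. On that interval $\Phi'$ is bounded away from zero. \qed

\section{Convergence analysis for Replay SGDA}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:step}}
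\begin{lem}\label{lem:step}
Suppose that the current estimate is accurate.
(i) An actor step lowers $\Psi$ by at least $\eta\nu$ and lowers $\sqrt{\gap}$ by at least $\eta\sqrt\mu/5$.
(ii) A critic step, before any reset, lowers $\Phi$ by at least $\eta\eps/3$ and lowers $\Psi$ by at least $\eta\nu$.
(iii) If the algorithm returns, then $\|\nabla\Phi(\omega)\|\le\eps$.
\end{lem}
\begin{proof}
Rounding moves a vector by at most $\eta/8$. So $x=[\eta\hat g/\|\hat g\|]$ satisfies $\|x\|\le\frac98\eta$ and $\langle\hat g,x\rangle\ge\frac78\eta\|\hat g\|$. Recall that $\ell\eta=\nu$ and $\kappa\nu=\eps/100$.

In an actor step $\nu<\|\hat g_z\|/4$, so $L$ increases by at least
\[\tfrac78\eta\|\hat g_z\|-\tfrac98\eta\nu-\tfrac{81}{128}\eta\nu\ge\tfrac25\eta\|\hat g_z\|\ge\eta\nu.\]
Moreover $\|\hat g_z\|\ge\frac45\|\nabla_zL\|\ge\sqrt{\mu\gap}$. Thus the gap falls by at least $\frac25\eta\sqrt{\mu\gap}$, and (i) follows.

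If no actor step is taken, then $\|\nabla_zL\|\le5\nu$. Lemma \ref{lem:env}(ii) gives $\|\nabla\Phi-\nabla_\omega L\|\le0.05\eps$ and $\|\nabla\Phi-\hat g_\omega\|\le0.06\eps$, which proves (iii). In a critic step, Lemma \ref{lem:env}(i) bounds the change of $\Phi$ by
\[\eta\eps\left(-\tfrac7{16}+\tfrac98\cdot0.06+\tfrac{81}{64}\cdot0.01\right)\le-\eta\eps/3.\]
The change of the gap is at most $0.05\eps\|x\|+\frac32\kappa\ell\|x\|^2\le\eta\eps/12$. So $\Psi$ falls by at least $\eta\eps/4\ge\eta\nu$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:warm}}
\begin{lem}\label{lem:warm}
Take $n_0=\tO(dCD^2/\rho^2)$ samples if $\rho<D$, and none if $\rho=D$. With probability at least $1-\delta/2$, the warm start satisfies $\gap(\hat\omega,\hat z)\le2\rho$ and
\begin{equation}\label{eq:ek}
\Phi(\hat\omega)+\tfrac\nu2\|\hat\omega-\omega_0\|\le\Phi(\omega)+\tfrac\nu2\|\omega-\omega_0\|+2\rho\qquad\text{for all }\omega.
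\end{equation}
From such a point, Algorithm \ref{alg} with accurate estimates and no resets returns within $1+10B\rho/\nu$ epochs.
\end{lem}
\begin{proof}
Let $\Omega$ be the ball in (\ref{eq:warm}). We first show that $|\hat J-J|\le\rho$ on $\Omega\times Z$. This is trivial if $\rho=D$. Otherwise both functions are $C\sigma$-Lipschitz on this convex set. Take a net of radius $\rho/(4C\sigma)$, whose log-cardinality is $\tO(d)$. Lemma \ref{lem:is} with $W=C$, $s=D$, $x=\rho/2$ and a union bound give the claim with probability $1-\delta/2$.

By Lemma \ref{lem:env}(iii), $\max_Z\hat L(\omega,\cdot)$ is within $\rho$ of $\Phi(\omega)$ on $\Omega$. This gives the bound on the gap, and (\ref{eq:ek}) for $\omega\in\Omega$. Outside $\Omega$ the penalty exceeds $\Delta$, so the right side of (\ref{eq:ek}) is at least its value at $\omega_0$.

Suppose that $I$ steps lead to $(\omega,z)$. Lemma \ref{lem:step}, inequality (\ref{eq:ek}) and the triangle inequality give
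\[\Phi(\hat\omega)+2\rho-I\eta\nu\ \ge\ \Psi(\omega,z)\ \ge\ \Phi(\omega)\ \ge\ \Phi(\hat\omega)-2\rho-\tfrac\nu2\cdot\tfrac98\eta I.\]
Hence $I\le10\rho/(\eta\nu)$, and there are at most $1+I/Q\le1+10B\rho/\nu$ epochs.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
(a) Let $X$ be the set of points of the lattice $(\omega_0,z_0)+\frac\eta{4\sqrt d}\mathbb Z^d$ with $\|\omega-\omega_0\|\le4\Delta/\eps$ and $z\in Z$. Then $\ln|X|=\tO(d)$. By Lemma \ref{lem:is}, a buffer of size $n=\lceil4C\sigma^2\nu^{-2}\ln(2|X|/\delta)\rceil$ is accurate on all of $X$ with probability $1-\delta$.

On this event we show by induction that the iterates stay in $X$. As long as they do, Lemma \ref{lem:step}(ii) allows at most $3\Delta/(\eta\eps)$ critic steps, of total length below $4\Delta/\eps$. Each run of actor steps begins at $z_0$. By Lemmas \ref{lem:env}(iii) and \ref{lem:step}(i), the run has at most $5R_0/(6\eta)$ steps, of total length below $R_0$. So the next iterate also lies in $X$. These counts give the iteration bound, and Lemma \ref{lem:step}(iii) gives stationarity.

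(b) Condition on the past at the start of an epoch. All iterates of the epoch are lattice points within $\frac98\eta(Q-1)\le9/(8B)$ of the first. The set of such points is fixed before the buffer is drawn, and its log-cardinality is $\tO(d)$. On it the importance weights are at most $e^{9/8}<4$. By Lemma \ref{lem:is}, with $n=\tO(d\sigma^2/\nu^2)$ all estimates in the first $1+10B\rho/\nu$ epochs are accurate with probability $1-\delta/2$. By Lemma \ref{lem:warm} the algorithm has returned by then.

Here $B\rho/\nu=\min\{C^{1/3},BD/\nu\}$. The warm start uses samples only when this minimum equals $C^{1/3}$, and it then uses $\tO(dC^{1/3}B^2D^2/\nu^2)$ of them. Adding the two costs and using $BD\le\sigma$ gives the bound.

(c) Let $n'=\lceil n/Q\rceil$. We have $B\eta\le1/100$, so $QB\eta\le2$. Each correction term in (E3) has conditional mean $\nabla J(w')-\nabla J(w)$. Since $\|w'-w\|\le2\eta$, its norm is at most
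\[2H\eta+(e^{2B\eta}-1)\sigma\le4B\eta\bar\sigma\le8\bar\sigma/Q.\]
Within an epoch, the estimation errors are therefore partial sums of a martingale with one increment per sample. The increments have norm at most $16\bar\sigma/n$. Their conditional second moments sum to at most $\sigma^2/n+64\bar\sigma^2/(Qn')\le65\bar\sigma^2/n$. By (\ref{eq:pin}), with $n=\tO(\bar\sigma^2/\nu^2)$ all estimates in the first $1+10B\rho/\nu$ epochs are accurate with probability $1-\delta/2$.

An epoch uses at most $2n+Q$ samples, and $Q\le2\ell/(B\nu)\le2\bar\sigma^2/\nu^2$. Now $B\rho/\nu=\min\{(dC)^{1/3},BD/\nu\}$. The warm start uses samples only when this equals $(dC)^{1/3}$, and it then uses $\tO((dC)^{1/3}\sigma^2/\nu^2)$ of them. Adding the costs gives the bound.

Finally, in (b) and (c) the output satisfies $\Phi(\omega)\le\Psi(\hat\omega,\hat z)\le\Phi(\hat\omega)+2\rho$. Combining this with (\ref{eq:ek}) proves the last statement. \qed

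\section{Lower bound analysis}\label{app:lower}

We first build a function whose near-stationary points all reveal the last element of a hidden sequence. We then realize it as the envelope of an MDP. Finally we show that a learner cannot skip ahead in the sequence.

\subsection{Notations}
Symbols introduced here are local to this appendix. Put $p=\lfloor d/5\rfloor\ge6m^2$ and $p'=p+6m^2\le2p$.

\paragraph{Keys.}
By the Varshamov--Gilbert bound, $\{\pm1\}^n$ contains at least $e^{n/8}$ strings at pairwise Hamming distance at least $n/4$. Fix such a code $\mathcal R$ of length $p$. Fix also an injection $\mathrm{enc}$ from $(\{\pm1\}^m)^m$ into such a code of length $6m^2$.

A \emph{key} $v$ consists of an \emph{address} $(c_1(v),\dots,c_m(v))\in(\{\pm1\}^m)^m$ and a \emph{tag} in $\mathcal R$. Let $\bits(v)\in\{\pm1\}^{p'}$ be the encoded address followed by the tag. Let $S$ be the diagonal matrix with entries $(12m^2)^{-1/2}$ on the first block and $(2p)^{-1/2}$ on the second. We identify $v$ with the unit vector $S\bits(v)$. Distinct keys are then at distance at least $1/\sqrt2>2/3$.

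\paragraph{Cutoffs.}
Fix the following smooth functions with values in $[0,1]$, with profiles that do not depend on any parameter.
\begin{itemize}
\item For $j=1,2,3$, the function $\phi_j(x)$ is radial and nonincreasing in $\|x\|$. It equals $1$ for $\|x\|\le j/12$ and $0$ for $\|x\|\ge(j+1)/12$. We choose $\phi_1$ so that $\|\nabla\phi_1\|\ge c_1$ wherever $\phi_1\in[1/4,3/4]$, for an absolute constant $c_1\in(0,1/12]$.
\item $\phi_0(x)$ is radial and nonincreasing. It equals $1$ for $\|x\|\le3$ and $0$ for $\|x\|\ge4$.
\item $\lambda$ equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$.
\item $\psi$ equals $1$ on $[1/3,2/3]$ and $0$ outside $[1/6,5/6]$.
\end{itemize}

\paragraph{Parameters.}
Let $K=1+104\max|\psi'|$, $M=2m+2m^2$, $\pi_*=(1-1/m)^m\ge1/4$ and $c_2=e^{-12}/10$. Set
\[
\vartheta=\frac{4M\eps}{\pi_*c_1}=\Theta(m^2\eps),\qquad T=\left\lfloor c_2\min\{(pC)^{1/3},\,C,\,1/\vartheta\}\right\rfloor.
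\]
For $c$ small and $m_0$ large we have $\vartheta p\le c_2$ and $T\ge4m$.

\paragraph{The hard function.}
Write $\omega=(y,x_0,x_1)\in\R\times\R^{p'}\times\R^{p'}$, and let $x_t$ mean $x_{t\bmod2}$. Define $\chi_1(y)=1-\lambda(y-1)$, and $\chi_t(y)=\lambda(y-t+1)-\lambda(y-t)$ for $2\le t\le T$. Define $\psi_t(y)=\psi(y-t)$ for $1\le t<T$, and $\psi_T=0$. Let
\[U(x)=\tfrac12(\|x\|-2)_+^2,\qquad P_v(x)=\phi_0(x)\left(13-\tfrac12\|x-v\|^2\right)\in[0,13].\]
The keys $v_1,v_2,v_{T+1}$ are fixed and public, while $v_3,\dots,v_T$ are unknown. Put $I_1=\tilde I_1=1$. For $t\ge2$ put $I_t=\phi_1(x_t-v_t)$ and $\tilde I_t=\phi_2(x_t-v_t)$. Define
\[
F(\omega)=Ky+U(x_0)+U(x_1)-2Ky\sum_{t=1}^T\chi_tI_t-\sum_{t=1}^{T-1}\psi_t\left[\tilde I_tP_{v_{t+1}}(x_{t+1})+\tilde I_{t+1}P_{v_t}(x_t)\right].
\]
The variable $y$ acts as a clock, which descent advances only when the registers $x_0,x_1$ hold the right keys. The last sum makes each key point to its two neighbors.

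\subsection{Proof of Lemma \ref{lem:geom}}
\begin{lem}\label{lem:geom}
If $\|\nabla F(\omega)\|<c_1$, then $\|x_T-v_T\|<1/6$. Also, $F(0)-\inf F\le K(T+1)+26$.
\end{lem}
\begin{proof}
The second claim follows from $F(0)=0$ and $P_v\le13$, by treating $y\le1$, $1\le y\le T+1$ and $y\ge T+1$ separately.

Suppose $\|\nabla F\|<c_1$. For $y\le1$ we have $\partial_yF=-K$, which is impossible. For $y\ge T$ we have $\partial_yF=K$ unless $I_T>0$, and $I_T>0$ gives the claim. It remains to exclude $y\in[t,t+1]$ with $1\le t<T$. There, for $\{s,s'\}=\{t,t+1\}$,
\begin{equation}\label{eq:radial}
\|\nabla_{x_s}F\|\ge\max\left\{2Ky\chi_s\|\nabla I_s\|,\ \psi_t\tilde I_{s'}\min\{1,\|x_s-v_s\|\}\right\}.
\end{equation}
To see this, note that the terms of $F$ involving $x_s$ are
\[U(x_s)-2Ky\chi_sI_s-\psi_t\tilde I_sP_{v_{s'}}(x_{s'})-\psi_t\tilde I_{s'}P_{v_s}(x_s).\]
If $\|x_s\|\le2$, then $\nabla U=0$. The other three gradients are nonnegative multiples of $x_s-v_s$, and the last is $\psi_t\tilde I_{s'}(x_s-v_s)$. If $\|x_s\|>2$, then $\nabla I_s=\nabla\tilde I_s=0$, and the derivative along $x_s/\|x_s\|$ is at least
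\[(\|x_s\|-2)+\psi_t\tilde I_{s'}\phi_0(x_s)(\|x_s\|-1)\ge\psi_t\tilde I_{s'}.\]
This proves (\ref{eq:radial}).

Suppose first that $y-t\in[1/3,2/3]$, so that $\psi_t=1$ and $\psi_t'=0$. If $I_{s'}>0$, then $\tilde I_{s'}=1$, and (\ref{eq:radial}) gives $\|x_s-v_s\|<1/12$. Hence $I_s=1$, and exchanging the roles of $s,s'$ gives $I_{s'}=1$. Thus $I_t=I_{t+1}\in\{0,1\}$. Since $\chi_t+\chi_{t+1}=1$, we get $\partial_yF=\pm K$, a contradiction.

Otherwise $\chi_s=1$ and $\chi_{s'}=0$ for one choice of $s$, and both have zero derivative. Then $|\partial_yF-K(1-2I_s)|\le26|\psi_t'|\le K/4$. As $|\partial_yF|<K/4$, this forces $I_s\in[1/4,3/4]$. Now (\ref{eq:radial}) gives $\|\nabla F\|\ge c_1$, again a contradiction.
\end{proof}

\subsection{Proof of Lemma \ref{lem:mdp}}
Write $P_v(x)=P^0(x)+\langle v,P^1(x)\rangle$, where $P^0(x)=\phi_0(x)(25-\|x\|^2)/2$ and $P^1(x)=\phi_0(x)x$. A \emph{feature} is a pair $(t,v)$ of a layer $2\le t\le T$ and a key. To it we attach the known function
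\[
f_{t,v}(\omega)=-\begin{pmatrix}
T^{-1}\left[2Ky\chi_t\phi_1(x_t-v)+(\psi_{t-1}+\psi_t)\phi_2(x_t-v)P^0(x_{t+1})\right]\\
\psi_{t-1}\,\phi_2(x_t-v)\,SP^1(x_{t+1})\\
\psi_t\,\phi_2(x_t-v)\,SP^1(x_{t+1})
\end{pmatrix}\in\R^{1+2p'}.
\]
Its \emph{payload} is $\beta_{t,v}=\vartheta\,(T,\bits(v_{t-1}),\bits(v_{t+1}))$ if $v=v_t$, and $\beta_{t,v}=0$ otherwise. Note that $\|\beta_{t,v}\|_1\le\vartheta(T+4p)\le1/8$. Since $x_{t-1}=x_{t+1}$, collecting terms gives
\begin{equation}\label{eq:lin}
\vartheta F=\vartheta F_0+\sum_{t,v}\langle\beta_{t,v},f_{t,v}\rangle,\qquad F_0=Ky+U(x_0)+U(x_1)-2Ky\chi_1-\psi_1P_{v_2}(x_2).
\end{equation}
The function $F_0$ is known. Each $\omega$ lies in the support of at most two of the $f_{t,v}$. For $\|\xi\|_\infty\le1$, the function $\langle\xi,f_{t,v}\rangle$ and its first two derivatives are bounded by an absolute constant. Indeed, $S$ maps the cube into the unit ball, and $|y|\le T+1$ on the support.

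An \emph{arm} is a triple $(b,i,a)\in\{0,1\}\times[m]\times\{\pm1\}^m$. The $i$-th arm of the feature $(t,v)$ is $(t\bmod2,\,i,\,c_i(v))$.

\begin{lem}\label{lem:mdp}
Let the \emph{shares} $\beta^i_{t,v}\in[-1,1]^{1+2p'}$ satisfy $\sum_{i=1}^m\beta^i_{t,v}=\beta_{t,v}$. There is an MDP satisfying Theorem \ref{thm:lower}(i) with $\Phi=(2\eps/c_1)F$. The arms are among its state-action pairs, and only their transitions depend on the unknown keys and shares. A sample from an arm $(b,i,a)$ consists of independent signs. It contains one vector $\xi_{t,v}$ with mean $\beta^i_{t,v}$ for each feature whose $i$-th arm it is.
\end{lem}
\begin{proof}
Take $\gamma=1/2$, $R=0$, $\mathcal A=\{\pm1\}^m$ and $z=(z_{b,i,l})\in\R^{2m^2}$, where $l\in[m]$. The dimension is $1+2p'+2m^2\le5p\le d$. There are $M$ start states: $2m$ \emph{memory} states $(b,i)$ and $2m^2$ \emph{steering} states $j=(b,i,l)$. Both $\mu_0$ and $\alpha$ are uniform on them, and $V_\omega=0$ there. All other states are absorbing and have the uniform policy. The uniform reference policy gives $C=2^m$.

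\emph{Memory states.} Choose a smooth $\varsigma:\R\to[1/m,1-1/m]$, with its first two derivatives bounded by absolute constants, such that $\varsigma(x)+\varsigma(-x)=1$ and $\varsigma=1-1/m$ on $[1/2,\infty)$. Let
\[\pi_z(a\mid b,i)=\prod_{l=1}^m\varsigma(a_lz_{b,i,l}).\]
Action $a$ leads to the state $(b,i,a,\xi)$, with $\xi$ drawn as in the statement. There the critic is $V_\omega=\sum\langle\xi_{t,v},f_{t,v}(\omega)\rangle$, summed over the features on that arm. These states contribute to $J$ the term
\[J_{\rm mem}(\omega,z)=\frac1{2M}\sum_{t,v,i}\pi_z\big(c_i(v)\mid t\bmod2,\,i\big)\,\langle\beta^i_{t,v},f_{t,v}(\omega)\rangle.\]
Choose $\Lambda=m^{\mathcal O(1)}$ such that $\Lambda/2\ge1+\|\nabla_z^2J_{\rm mem}\|$ for all shares and all $(\omega,z)$.

\emph{Steering states.} Define $\zeta_{b,i,l}(\omega)=\sum_v\phi_3(x_b-v)\,c_i(v)_l$. The bumps have disjoint supports, so $|\zeta_j|\le1$. Fix a smooth $s:\R\to[-10,10]$ with $s(x)=x$ on $[-1,1]$, $|s'|\le1$ and $|s''|\le1/2$. Let $\pi_z(a\mid j)=2^{-m}(1+a_1s(z_j)/20)$. Action $a$ leads to the state $(j,a_1)$, where $V_\omega=40M\Lambda a_1\zeta_j(\omega)$. These states contribute $\Lambda\sum_j\zeta_j(\omega)s(z_j)$ to $J$.

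\emph{The envelope.} Take $h_2(z)=\frac\Lambda2\|z\|^2$ and $h_1=\frac{\pi_*\vartheta}{2M}F_0-\frac\Lambda2\|\zeta\|^2$. Then
\[L=h_1+\Lambda\sum_j\left(\zeta_js(z_j)-z_j^2/2\right)+J_{\rm mem}.\]
This is $1$-strongly concave in $z$, so Assumption \ref{a:pl} holds with $\mu=1$. The middle term is stationary at $z=\zeta(\omega)$, where it equals $\frac\Lambda2\|\zeta\|^2$.

If $f_{t,v}(\omega)\ne0$, then $\phi_3(x_t-v)=1$, so the block $t\bmod2$ of $\zeta(\omega)$ is the address of $v$. For all $z$ near $\zeta(\omega)$, each of the $m$ probabilities multiplying this feature then equals $\pi_*$. Hence $J_{\rm mem}$ is also stationary at $z=\zeta(\omega)$, and this point is the maximizer. By (\ref{eq:lin}),
\[\Phi=\frac{\pi_*\vartheta}{2M}F=\frac{2\eps}{c_1}F.\]

The critic and its first two derivatives are bounded by $m^{\mathcal O(1)}$, uniformly in $p$ and $T$. So are the first two derivatives of $\log\pi_z$ and the Lipschitz constants of $\nabla h_1$ and $\nabla h_2$. This gives Assumptions \ref{a:smooth}--\ref{a:sample}. At $(\omega_0,z_0)=(0,0)$ the gap is zero, and $\Phi(0)-\inf\Phi=\mathcal O(\eps T)=\mathcal O(1)$ by Lemma \ref{lem:geom}.
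\end{proof}

\subsection{Proof of Lemma \ref{lem:skip}}
We define a prior $\PP$ on these MDPs. The keys $v_3,\dots,v_T$ are independent and uniform. Given the keys, we split every coordinate $\beta$ of every payload independently, as follows. Put $g_0=0$ and $g_m=\beta$, and draw $g_1,\dots,g_{m-1}$ independently and uniformly from $[-\frac14+|\beta|,\frac14-|\beta|]$. The $i$-th share is $g_i-g_{i-1}$. We call a set of shares with the law obtained for a zero payload a \emph{mask}. Its entries lie in $[-\frac12,\frac12]$.

Consider a learner that makes at most $N'$ queries whatever answers it receives. We draw in advance, for each arm, a tape of independent samples that the learner reads in order. All nonzero payloads have the same squared norm $\bar\beta^2=\vartheta^2(T^2+2p')\le1/64$. Set
\[n_1=\left\lfloor\frac p{64m\bar\beta^2}\right\rfloor,\qquad n_2=\left\lfloor\frac1{64m\vartheta^2}\right\rfloor.\]
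Then $1\le n_1\le n_2$ and $n_2/n_1\le2T^2/p+8$. The choice of $T$ gives
\begin{equation}\label{eq:frac}
\frac{Tn_2}{n_1C}\le2c_2^3+8c_2\le e^{-12}.
\end{equation}
For $2\le t\le T$, let $W_t$ be the first time at which every arm of $(t,v_t)$ has been queried at least $n_1$ times. Define $W_t'$ in the same way with $n_2$. A time that never occurs is $\infty$, and $W'_{T+1}=\infty$.

\begin{lem}\label{lem:skip}
If $N'\le Tn_2$ and $3\le t\le T$, then
\[\PP\left(W_t<\infty,\ W_t\le W'_{t-1},\ W_t\le W'_{t+1}\right)\le m^3e^{-5m/2}.\]
\end{lem}
\begin{proof}
For $t=T$, omit everything below that concerns layer $t+1$. For $i,j,l\in[m]$, let $E_{ijl}$ be the event that $W_t<\infty$ and, at time $W_t$:
\begin{itemize}
\item the $i$-th arm of $(t,v_t)$ has had at most $n_1$ queries;
\item the $j$-th arm of $(t-1,v_{t-1})$ has had at most $n_2$ queries;
\item the $l$-th arm of $(t+1,v_{t+1})$ has had at most $n_2$ queries.
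\end{itemize}
The event of the lemma lies in the union of these $m^3$ events. Fix one of them and call it $E$.

\emph{Step 1: move each payload into one share.}
Let $\PP'$ agree with $\PP$ except on the three features above. For each of them, draw a mask and add the whole payload to share $i$, $j$ or $l$ respectively.

To compare the two laws, take one coordinate $\beta$ and the index $i$, and substitute $g_h'=g_h-\beta\mathbf 1\{h\ge i\}$. The shares become the increments of $g'$, with $\beta$ added to share $i$, and $g_0'=g_m'=0$. Under $\PP$ the other $g_h'$ are uniform on subintervals of $[-\frac14,\frac14]$ of length $\frac12-2|\beta|$. Under $\PP'$ they are uniform on the whole interval. The density ratio is thus at most $(1-4|\beta|)^{-m}\le e^{8m|\beta|}$. Multiplying over the coordinates of three payloads, each of $\ell_1$ norm at most $1/8$, gives
\[\PP(E)\le e^{3m}\PP'(E).\]

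\emph{Step 2: a law that hides the address.}
Obtain $\QQ$ from $\PP'$ by two deletions. Set the payload of $(t,v_t)$ to zero. In the payloads of $(t\pm1,v_{t\pm1})$, set to zero the $6m^2$ coordinates that encode the address of $v_t$. Under $\QQ$ this address is uniform and independent of all tapes, and so of the entire run. At most $N'/n_1$ arms ever receive $n_1$ queries. The $m$ components of the address are independent, so (\ref{eq:frac}) gives
\[\QQ(E)\le\left(\frac{N'}{n_1C}\right)^m\le e^{-12m}.\]

\emph{Step 3: restrict the data.}
Let $\Theta$ consist of the learner's random seed, all keys other than $v_t$, the address of $v_t$, the masks in layers $t-1,t,t+1$, and the shares in the other layers. It has the same law under $\PP'$ and $\QQ$, and it is independent of the tag of $v_t$.

Discard the following tape entries. On the first of the three arms, discard all layer-$t$ entries after position $n_1$. On the other two arms, discard the entries of $(t-1,v_{t-1})$ and of $(t+1,v_{t+1})$, respectively, after position $n_2$. The event $E$ is determined by $\Theta$ and the retained entries. Indeed, one can simulate the learner until it stops, reaches time $W_t$, or is about to exceed one of the three counts.

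Given $\Theta$, three groups of retained entries matter.
\begin{itemize}
\item $X_{\rm tag}$: at most $2n_2p$ signs in layers $t\pm1$ that point to the tag of $v_t$. Their joint law with the tag is the same under $\PP'$ and $\QQ$.
\item $X_{\rm add}$: at most $12n_2m^2$ signs in layers $t\pm1$ that point to the address of $v_t$. Their means differ by $\pm\vartheta$ between the two laws.
\item For each $r\in\mathcal R$, a block $X_r$: the first $n_1$ samples, on its $i$-th arm, of the layer-$t$ feature with the given address and tag $r$. Under $\QQ$ the means of every block are mask entries. Under $\PP'$ the payload is added to the means of the block of the true tag.
\end{itemize}
Given $\Theta$, all other entries have the same law under both measures, and are independent of these groups and of the tag. Note that the payload $\beta_{t,v_t}$ is a function of $\Theta$.

Let $\varpi_r$ be the posterior probability of tag $r$ given $\Theta$ and $X_{\rm tag}$. The likelihood ratio of $\PP'$ to $\QQ$ on $\Theta$ and the retained entries is
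\[\mathcal L=\mathcal L_{\rm add}\sum_{r\in\mathcal R}\varpi_r\mathcal L_r.\]
Here $\mathcal L_{\rm add}$ is the likelihood ratio of $X_{\rm add}$, and $\mathcal L_r$ is that of $X_r$ with the payload against $X_r$ without it. Under $\QQ$, given $\Theta$ and $X_{\rm tag}$, these ratios are independent and have mean one.

\emph{Step 4: the second moment.}
Shifting the mean of a sign from $a\in[-\frac12,\frac12]$ to $a+b$ gives a likelihood ratio with second moment $1+b^2/(1-a^2)\le e^{2b^2}$. Conditionally on $\Theta$, therefore,
\[\E_\QQ\mathcal L_{\rm add}^2\le e^{24n_2m^2\vartheta^2}\le e^{3m/8},\qquad \E_\QQ\mathcal L_r^2\le e^{2n_1\bar\beta^2}\le e^{p/32}.\]
Let $\E_0$ refer to the law of $X_{\rm tag}$ whose means are the mask entries alone. Let $\mathcal K_r$ be the likelihood ratio of $X_{\rm tag}$ under tag $r$ against this law. Then $\E_0\mathcal K_r^2\le e^{4n_2p\vartheta^2}\le e^{p/16}$. By Bayes' rule and $|\mathcal R|\ge e^{p/8}$,
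\[\E_\QQ\max_r\varpi_r=\frac{\E_0\max_r\mathcal K_r}{|\mathcal R|}\le\frac{(\sum_r\E_0\mathcal K_r^2)^{1/2}}{|\mathcal R|}\le e^{-p/32}.\]
Expanding the square and using $\sum_r\varpi_r^2\le\max_r\varpi_r$ gives
\[\E_\QQ\mathcal L^2\le e^{3m/8}\left(1+e^{p/32}\,\E_\QQ\max_r\varpi_r\right)\le2e^{3m/8}\le e^m.\]
By the Cauchy--Schwarz inequality, $\PP'(E)\le(e^m\QQ(E))^{1/2}\le e^{-11m/2}$. Step 1 then gives $\PP(E)\le e^{-5m/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Part (i) is Lemma \ref{lem:mdp}. For (ii), suppose that an algorithm succeeds with $N\le Tn_2/2$ samples. Extend it as follows. After it returns $\omega$, find the key $v$ nearest to $x_T$ and query each arm of $(T,v)$ another $n_1$ times. Since $T\ge4m$, the extended learner makes at most
\[N'=N+mn_1\le\tfrac34Tn_2<(T-2)n_2\]
queries. By Lemmas \ref{lem:geom} and \ref{lem:mdp}, success implies $v=v_T$. Hence $\PP(W_T<\infty)\ge1/2$.

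Call $t\in\{3,\dots,T\}$ a \emph{skip} if $W_t<\infty$ and $W_t\le W'_{t-1}$. Suppose that $W_T<\infty$ and there is no skip. Since $W_t\le W_t'$, backward induction gives $W_2'<W_3'<\dots<W'_{T-1}<\infty$. At each of these times some arm receives exactly its $n_2$-th query, so these arms are distinct. That takes at least $(T-2)n_2>N'$ queries, which is impossible. Thus $W_T<\infty$ forces a skip.

The largest skip $t$ satisfies $W_t\le W'_{t+1}$. Otherwise $W_{t+1}\le W'_{t+1}<W_t\le W'_t$, and $t+1$ would also be a skip. Lemma \ref{lem:skip} and $T\le2^m$ now give
\[\PP(W_T<\infty)\le2^mm^3e^{-5m/2}<1/2,\]
a contradiction. Therefore $N>Tn_2/2\ge T/(256m\vartheta^2)$. Substituting $\vartheta=\Theta(m^2\eps)$, $p=\Theta(d)$ and the definition of $T$, and decreasing $c$ if necessary, proves the theorem. \qed

\end{document}
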